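# Complementary Slackness in Parallel for Packing Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast parallel solvers for packing linear programs guarantee a nearly optimal objective value. The acceleration framework of London, Vardi, Wierman and Yi needs more from its solver: primal complementary slackness must hold exactly, and dual complementary slackness within a factor $\alpha_d$. This paper asks whether a fast parallel solver can meet that requirement. Unless P = NC it cannot, for any constant $\alpha_d$. However, it can come exponentially close. We give a deterministic algorithm that satisfies either family of conditions within $1+\gamma$ and the other within $1+\delta$. Its work is nearly linear, and its depth is polynomial in $\log(1/\gamma)$, $1/\delta$ and the logarithms of the input size and cost range. No condition number appears. As consequences, we obtain nearly basic solutions, Beck–Fiala type rounding, and a provable version of the acceleration framework, each in nearly linear work and polylogarithmic depth.

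## 1 Introduction

This paper studies how closely a fast parallel algorithm can satisfy complementary slackness. We consider packing problems

$$\text{maximize } c^\top x\quad\text{subject to}\quad Ax\le b,\quad x\in[0,1]^n, \tag{1}$$

where $A\in[0,1]^{m\times n}$ has columns $a_j$, and $b$ and $c$ are positive. A dual solution consists of prices $\phi\in\mathbb R^m_{\ge0}$ and $\psi\in\mathbb R^n_{\ge0}$ with $\phi^\top a_j+\psi_j\ge c_j$ for all $j$. Feasible primal and dual solutions form an *$(\alpha_p,\alpha_d)$-pair* if, for all $i$ and $j$,

$$x_j>0\Rightarrow \phi^\top a_j+\psi_j\le\alpha_pc_j,\qquad \phi_i>0\Rightarrow (Ax)_i\ge b_i/\alpha_d,\qquad \psi_j>0\Rightarrow x_j\ge1/\alpha_d .$$

Summing these conditions shows that $x$ is within a factor $\alpha_p\alpha_d$ of the optimal value OPT. A pair is much stronger than this bound suggests. It is an *exact* optimum of a nearby LP, in which each cost moves by a factor of at most $\alpha_p$, and each capacity and upper bound by at most $\alpha_d$.

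The difference matters when prices are used to make decisions. London et al. (2018) accelerate an LP solver by running it on a sample of the variables and then applying the rule

$$x_j(\phi)=1\ \text{ if }\phi^\top a_j<c_j,\qquad x_j(\phi)=0\ \text{ otherwise} \tag{2}$$

to every variable. A good objective value does not make this rule work. With the single constraint $\sum_jx_j\le n/2$ and costs in $[1,1+\epsilon]$, the price $1+\epsilon$ is nearly optimal and selects nothing.

Their theorem therefore assumes a solver that returns $(1,\alpha_d)$-pairs. They state a corollary for parallel solvers of this kind, and suggest LP approximation schemes as examples with $\alpha_d$ near one. Those schemes, however, only bound the objective. We ask: *for which $(\alpha_p,\alpha_d)$ can a pair be computed quickly in parallel?*

**Contributions of this paper.** Our answer has three parts.

1. *Either side can be made exponentially accurate.* Both $(1+\gamma,1+\delta)$-pairs and $(1+\delta,1+\gamma)$-pairs can be found in nearly linear work and polylogarithmic depth. The dependence on $\gamma$ is polynomial in $\log(1/\gamma)$ (Theorem 3.1).
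2. *Neither side can be made exact.* For every constant $\alpha$, finding a $(1,\alpha)$-pair or an $(\alpha,1)$-pair is P-hard. Even $(\alpha,\alpha)$-pairs are P-hard when the costs have exponential range (Theorem 3.2).
3. *High accuracy on one side can replace an exact solver.* It gives nearly optimal solutions with at most $(1+\epsilon)m$ fractional variables, parallel iterative rounding, and an accelerator of polylogarithmic depth (Corollaries 3.3–3.5).

**Summary of related literature.** Parallel approximation of the objective began with Luby and Nisan (1993) and was developed by Young (2001), Allen-Zhu and Orecchia (2015), and Mahoney et al. (2016). Diakonikolas and Kornowski (2026) reach relative error $\epsilon$ in depth $\tilde O(1/\epsilon)$, and show that this is nearly optimal for deterministic matrix–vector methods. The generic way to extract a pair from such a solver is to take $\epsilon$ polynomially small in $\gamma/n$, which loses both the depth bound and the work bound. Kyng, Wang and Zhang (2020) show that high accuracy in the objective is as hard as solving linear systems. General first-order methods do achieve a $\log(1/\gamma)$ dependence, but they pay for a Hoffman constant (Applegate et al. 2023) or a circuit imbalance (Cole et al. 2024), and these can be exponential.

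Relaxed complementary slackness is classical for special matrices. It drives the auction algorithm (Bertsekas 1988) and cost scaling for flows (Goldberg and Tarjan 1990). The closest result we know is that of Khuller, Vishkin and Young (1994). For set cover with element frequency $f$, their parallel algorithm finds an $(f,1+\gamma)$-pair with logarithmic dependence on $1/\gamma$. We replace $f$ by $1+\delta$ and allow every nonnegative matrix. We know of no earlier nearly linear algorithm for general packing LPs with this guarantee.

Our outer loop is an approximate form of the primal–dual method (Dantzig, Ford and Fulkerson 1956). Its way of spending a small tolerance at each scale resembles recursive regularization (Allen-Zhu 2018). Our inner loop is the algorithm of Young (2001), extended to constraints that may be violated at a price. The extension leads to capped exponential weights, which are familiar from smooth boosting (Barak, Hardt and Kale 2009). Perturbing costs to limit ties follows Agrawal, Wang and Ye (2014).

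On the hardness side, exact optimization is P-complete for packing LPs (Trevisan and Xhafa 1998) and for LPs with two variables per inequality (Lueker, Megiddo and Ramachandran 1990). We also encode circuits, but our encodings survive an arbitrary constant error on one side.

## 2 A Gap-Reduction Framework

The framework keeps a primal and a dual solution, together with a measure of their failure to be complementary. Each iteration changes one of the two solutions and cuts this measure by a constant factor.

Let $N$ be $m+n$ plus the number of nonzeros of $A$, and let $B=\min_ib_i$. Define

$$\omega_j=\frac{c_j}{\max\{1,\max_i a_{ij}/b_i\}},\qquad U=\frac{\omega_{\max}}{\omega_{\min}} .$$

Thus $\omega_j$ is the best value attainable with variable $j$ alone, and $U=c_{\max}/c_{\min}$ when $B\ge1$. We write $|u|$ for the sum of a nonnegative vector and $(\cdot)_+$ for the entrywise positive part, and we set $0\cdot\infty=0$.

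Rescaling rows and columns preserves pairs. Treating the bounds $x_j\le1$ as rows, we may therefore write (1) and its dual as

$$\max\{|x|:Gx\le\mathbf 1,\ x\ge0\},\qquad \min\{|y|:G^\top y\ge\mathbf 1,\ y\ge0\}.$$

Here $G$ has $k=m+n$ rows, with $G_{ij}=\omega_{\min}a_{ij}/(b_ic_j)$ for $i\le m$ and $G_{m+j,j}=\omega_{\min}/c_j$. The largest entry of each column lies in $[1/U,1]$.

The framework has two modes, according to which side is to be accurate. A tolerance $\alpha\ge1$ loosens the other side.

| | Mode P (accurate $\alpha_p$) | Mode D (accurate $\alpha_d$) |
|---|---|---|
| Invariant on $x,y\ge0$ | $Gx\le\alpha\mathbf 1,\ G^\top y\ge\mathbf 1$ | $Gx\le\mathbf 1,\ G^\top y\ge\mathbf 1$ |
| Gap | $x^\top(G^\top y-\mathbf 1)+y^\top(\mathbf 1-Gx)_+$ | $x^\top(G^\top y-\alpha\mathbf 1)_++y^\top(\mathbf 1-Gx)$ |
| $M$ | $[\,G\ \ I\,]$ | $G^\top$ |
| $r$ | $(G^\top y-\mathbf 1,\ y)$ | $\mathbf 1-Gx$ |
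| $w$ | all entries $\infty$ | $x$ |

The last three lines are the input to the core algorithm. In general it takes a matrix $M\ge0$ with at most $d\ge2$ rows and columns, column costs $r\ge0$, and row penalties $w_i\in[0,\infty]$, such that $r+M^\top w>0$ entrywise. It also takes numbers $\alpha\ge1$, $g>0$ and $\epsilon\in(0,1]$. It returns one of two objects.

- A **solution** is a vector $z\ge0$ with $Mz\ge\mathbf 1$ and $r^\top z+w^\top\big(Mz-(1+\epsilon)\alpha\mathbf 1\big)_+\le(1+\epsilon)g$.
- A **certificate** consists of vectors $u,v\ge0$ with $u\le w$, $\ r+M^\top(u-v)\ge0$ and $|v|-\alpha|u|=g$.

> **Algorithm 1: Core algorithm**
>
> 1. Replace $r$ by $r/g$ and $w$ by $\alpha w/g$. Let $P$ be $M/\alpha$ without the rows where $w_i=0$. Set $\zeta=\epsilon/8$, $T=\ln(3d)/\zeta$ and $\tau=\zeta/(2T)$. Set $\kappa_j=r_j+\sum_i\min\{1,w_i\}P_{ij}$ and $z_j=1/(d\kappa_j)$.
> 2. Call row $i$ *live* if $(Mz)_i<T$. If no row is live, return the solution $z/T$.
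> 3. Find the unique $\ell$ with
> $$\ell=r^\top z+\sum_{i:\,0<w_i<\infty}w_i\big((Pz)_i-\ell-\ln w_i\big)_+ . \tag{3}$$
> Set $u_0=e^\ell$. Set $u_i=\min\{e^{(Pz)_i},w_iu_0\}$ on the rows of $P$ and $v_i=e^{-(Mz)_i}$ on live rows, with zeros elsewhere. Put $X=u_0+|u|$ and $Y=|v|$.
> 4. Let $\lambda$ be the least integer power of $1+\zeta$ that is at least $X/Y$, and let $J=\{j:(u_0r+P^\top u)_j\le\lambda(M^\top v)_j\}$. If $J$ is empty, return the certificate $\big(\frac{g}{\alpha u_0}u,\ \frac{gX}{Yu_0}v\big)$.
> 5. Multiply $z_j$ by $1+\tau$ for all $j\in J$, and go to line 2.

Either answer is progress. A solution replaces the vector whose constraints are loosened, at a small cost in tolerance. A certificate improves the other vector at no cost in tolerance.

> **Algorithm 2: The full framework** (input: a mode, and $0<\gamma\le\delta\le1$)
>
> 1. Set $\theta=\gamma/8$, $L=\lceil\log_{3/2}(k^2U/\theta^2)\rceil$ and $\epsilon=\delta/(4L)$. Start from $x=0$, $y=U\mathbf 1$, $\alpha=1$ and $\Gamma=kU$.
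> 2. Repeat $L$ times:
>    - Run Algorithm 1 with the mode's $M,r,w$ and with $g=\Gamma/2$.
>    - Given a solution $z$, multiply $\alpha$ by $1+\epsilon$. In mode P, let $x$ be the first $n$ coordinates of $z$. In mode D, let $y=z$.
>    - Given a certificate, add $u-v$ to $y$ in mode P, or add $v-u$ to $x$ in mode D.
>    - Multiply $\Gamma$ by $2/3$.
> 3. Zero every coordinate of $x$ and $y$ that is at most $\theta/k$. Divide $y$ by $1-\theta$. In mode P, also divide $x$ by $\alpha$. Return $(x,y)$.

## 3 Results

We first state the guarantee of the framework, then its limits, and then its applications. Depth and work count arithmetic operations, including exponentials and logarithms. Finite precision suffices, as we explain after Lemma 4.1.

### 3.1 A Worst-case Guarantee

**Theorem 3.1.** *Let $0<\gamma\le\delta\le1$ and $\Lambda=\log(2NU/\gamma)$. Algorithm 2 returns a $(1+\gamma,1+\delta)$-pair in mode P and a $(1+\delta,1+\gamma)$-pair in mode D. It has depth $\tilde O(\Lambda^5/\delta^4)$ and work $\tilde O(N\Lambda^5/\delta^4)$, where $\tilde O$ hides powers of $\log(N\Lambda/\delta)$.*

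*Proof.* Correctness is Lemma 4.3. There are $L=O(\Lambda)$ calls to Algorithm 1, each with $\epsilon=\delta/(4L)$, and Lemma 4.1 bounds the rounds of each call. A round needs $O(1)$ matrix–vector products and the root of the monotone piecewise linear equation (3). Sorting and prefix sums find this root. ∎

### 3.2 The Limits of Parallel Solvers

**Theorem 3.2.** *Fix an integer $\alpha\ge1$. The following tasks are P-hard under logspace reductions:*

1. *finding a $(1,\alpha)$-pair, even if $U\le3$ and each column of $A$ has at most two nonzeros;*
2. *finding an $(\alpha,1)$-pair, even if $U=1$;*
3. *finding an $(\alpha,\alpha)$-pair when $U$ is unrestricted.*

*In the first two tasks all data come from a finite set that depends only on $\alpha$, and the factor $1$ may be relaxed to $1+2^{-n^\mu}$ for any fixed $\mu>0$.*

Unless P = NC, no solver of polylogarithmic depth and polynomial work meets the hypothesis of London et al. Under the same assumption, neither $\log(1/\gamma)$ nor $\log U$ can be removed from Theorem 3.1. The latter separates pairs from objective approximation, whose depth does not depend on $U$. We do not claim that the exponents in Theorem 3.1 are optimal.

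### 3.3 Applications

Call an algorithm *fast* if it has depth $\mathrm{poly}(\log N,1/\epsilon)$ and work $N\cdot\mathrm{poly}(\log N,1/\epsilon)$. In this subsection $0<\epsilon\le1/10$ and $n\ge3$.

At a vertex of (1), the columns of the fractional variables are linearly independent. A fast algorithm can nearly match this.

**Corollary 3.3.** *A fast randomized algorithm returns a feasible $x$ with $c^\top x\ge(1-5\epsilon)\mathrm{OPT}$. With probability at least $1-2/n^2$, the columns of every set $J$ of fractional variables have rank at least $(1-\epsilon)|J|$. In particular, at most $m/(1-\epsilon)$ variables are then fractional.*

By comparison, the usual sparsification by independent sampling leaves $O(m\log m/\epsilon^2)$ fractional variables. A count close to $m$ is what iterative rounding needs. It lets us nearly match the sequential error bound $t$ of Beck and Fiala (1981) and Karp et al. (1987).

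**Corollary 3.4.** *Suppose each column of $A$ sums to at most $t$. With high probability, a fast randomized algorithm finds $x\in\{0,1\}^n$ with $Ax\le b+(1+\epsilon)t\mathbf 1$ and $c^\top x\ge(1-\epsilon)\mathrm{OPT}$.*

Finally, mode P can replace the solver that Theorem 3.2 rules out. The sample size condition below is that of London et al.

**Corollary 3.5.** *Suppose $\epsilon_sn\le n$ is an integer and $\epsilon_sB\ge6(m+2)\ln n/\epsilon^2$. Prepare the LP as in Step 4 of Section 4, and sample $\epsilon_sn$ variables uniformly. Run mode P on the sample, with capacities $\frac{1-\epsilon}{1+\epsilon}\epsilon_sb$, and apply rule (2) with the prepared costs. With probability at least $1-1/n$, the result is feasible for (1) and has value at least $(1-7\epsilon)\mathrm{OPT}$. The solve is fast, and the remaining steps take $\tilde O(N)$ work and polylogarithmic depth.*

## 4 Proofs

Steps 1 and 2 prove the lemmas behind Theorem 3.1. Step 3 proves Theorem 3.2, and Step 4 proves the corollaries.

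### Step 1: The core algorithm finds a solution or a certificate

**Lemma 4.1.** *Algorithm 1 returns a solution or a certificate within $O(\epsilon^{-4}\log^3(d/\epsilon))$ rounds.*

*Proof.* We use the rescaled $r$ and $w$. Put $s_i=((Pz)_i-\ell-\ln w_i)_+$, which is zero when $w_i=\infty$. Then $u_0=e^{r^\top z+w^\top s}$ and $u_i=e^{(Pz)_i-s_i}$. Also $u_i\le w_iu_0$, with equality when $s_i>0$. These are the optimality conditions of a convex problem, and they give

$$X=\min_{s'\ge0}\Big\{e^{r^\top z+w^\top s'}+\sum_ie^{(Pz)_i-s'_i}\Big\},\quad\text{attained at }s'=s. \tag{4}$$

As $z$ grows, (3) shows that $\ell$ does not decrease. Hence $u_0$, $u$ and $X$ never decrease, while $v$ and $Y$ never increase.

**Claim 4.2.** *At all times, $\ln X\le(1+\epsilon)T$.*

*Proof.* Initially $\kappa^\top z\le1$. Take $s'_i=(Pz)_i$ if $w_i<1$, and $s'_i=0$ otherwise. Every exponent in (4) is then at most $1$, so $X\le e(d+1)$. Also $Y\le d$.

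Suppose the claim has held so far, so that each exponent in (4) at $s'=s$ is at most $2T$. Let $\Delta\le\tau z$ be the next increment of $z$. Put $\sigma_i=\min\{(P\Delta)_i,\tau s_i\}$, and evaluate (4) at $z+\Delta$ and $s+\sigma$. The first exponent rises by $r^\top\Delta+w^\top\sigma\le\tau\ell$. The exponent of row $i$ rises by

$$\big((P\Delta)_i-\tau s_i\big)_+\le\tau\big((Pz)_i-s_i\big)_+ .$$

All these increases lie in $[0,\zeta]$, where $e^q\le1+(1+\zeta)q$. Moreover $u_0w^\top\sigma=u^\top\sigma$, because $\sigma_i>0$ implies $s_i>0$. Writing $E=v^\top M\Delta/Y$ and using the definitions of $J$ and $\lambda$, we get

$$X_{\rm new}\le X+(1+\zeta)(u_0r+P^\top u)^\top\Delta\le X\big(1+(1+\zeta)^2E\big).$$

Each live row of $Mz$ rises by at most $\zeta$, so $Y_{\rm new}\le Y(1-(1-\zeta)E)$.

Let $\beta=(1+\zeta)^2/(1-\zeta)\le1+4\zeta$. The two estimates show that $\ln X+\beta\ln Y$ does not increase. While some row is live we have $Y>e^{-T}$, and therefore

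$$\ln X\le\beta T+1+\ln(d+1)+\beta\ln d .$$

The increment that removes the last live row adds at most $\zeta$ to $\ln X$. In all cases $\ln X\le\beta T+4\ln(3d)\le(1+8\zeta)T$. ∎

If the algorithm stops at line 2, then $Mz\ge T\mathbf 1$. The claim gives $Pz-s\le(1+\epsilon)T\mathbf 1$ and $r^\top z+w^\top s\le(1+\epsilon)T$. Dividing by $T$ and undoing the rescaling shows that $z/T$ is a solution.

If it stops at line 4, put $u'=u/u_0$ and $v'=Xv/(Yu_0)$. Then $u'\le w$, $\ r+P^\top u'\ge M^\top v'$ and $|v'|=1+|u'|$. Undoing the rescaling shows that $(gu'/\alpha,\,gv')$ is a certificate.

We count rounds as in Young (2001). The ratio $X/Y$ is nondecreasing and lies in $[1/d,e^{3T}]$, so $\lambda$ takes $O(T/\zeta)$ values. While $\lambda$ is fixed, $J$ can only shrink. Some coordinate is therefore multiplied in every increment of that period. By the claim,

$$\kappa^\top z\le r^\top z+w^\top s+\sum_i\big((Pz)_i-s_i\big)_+\le2T(d+1).$$

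So each coordinate grows by a total factor of at most $2Td(d+1)$, and each period has $O(\tau^{-1}\log(dT))$ rounds. ∎

*Finite precision.* The decisions may be made with rational approximations of $u_0$, $e^{(Pz)_i}$ and $v_i$ that have relative error $\zeta$. Keep them monotone by taking running maxima (minima for $v$), and then apply the cap $w_iu_0$. Certificates remain exact, and Claim 4.2 holds with $\beta=1+O(\zeta)$. Only the constant in the choice of $\zeta$ changes.

### Step 2: The gap shrinks, and a small gap gives a pair

**Lemma 4.3.** *Algorithm 2 returns a $(1+\gamma,1+\delta)$-pair in mode P and a $(1+\delta,1+\gamma)$-pair in mode D.*

*Proof.* We show that line 2 preserves the invariant and keeps the gap at most $\Gamma$. Both statements hold initially. Each call to Algorithm 1 is legal, since $r\ge0$ by the invariant, and $r+M^\top w$ is infinite in mode P and equals $\mathbf 1$ in mode D.

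*Mode P.* A solution $z=(x',s')$ satisfies $\mathbf 1\le Gx'+s'\le(1+\epsilon)\alpha\mathbf 1$. So the invariant holds with the new tolerance. Since $s'\ge(\mathbf 1-Gx')_+$, the new gap is at most $r^\top z\le(1+\epsilon)g$.

For a certificate, the inequality $r+M^\top(u-v)\ge0$ says that $y'=y+u-v$ satisfies $G^\top y'\ge\mathbf 1$ and $y'\ge0$. The gap changes by

$$(u-v)^\top\max\{Gx,\mathbf 1\}\le\alpha|u|-|v|=-g .$$

*Mode D.* By definition, a solution satisfies $G^\top z\ge\mathbf 1$ and has gap at most $(1+\epsilon)g$ under the new tolerance.

For a certificate, $x'=x+v-u$ is nonnegative because $u\le x$. Also $\mathbf 1-Gx'=r+G(u-v)\ge0$. The gap changes by

$$(u-v)^\top\min\{G^\top y,\alpha\mathbf 1\}\le\alpha|u|-|v|=-g .$$

In every case the new gap is at most $(1+\epsilon)\Gamma/2\le2\Gamma/3$. After $L$ iterations, the gap is at most $\theta^2/k$ and $\alpha\le e^{\delta/4}\le1+\delta/2$.

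The gap is a sum of nonnegative products, one for each coordinate of $x$ and of $y$. If a coordinate exceeds $\theta/k$, its partner in the product is at most $\theta$. Zeroing the other coordinates lowers each entry of $Gx$ and $G^\top y$ by at most $\theta$. After the zeroing, therefore, $G^\top y\ge(1-\theta)\mathbf 1$ and

$$y_i>0\Rightarrow(Gx)_i\ge1-2\theta,\qquad x_j>0\Rightarrow(G^\top y)_j\le\begin{cases}1+\theta&\text{in mode P,}\\ \alpha+\theta&\text{in mode D.}\end{cases}$$

The final scaling gives a $\big(\frac{1+\theta}{1-\theta},\frac{\alpha}{1-2\theta}\big)$-pair in mode P and a $\big(\frac{\alpha+\theta}{1-\theta},\frac1{1-2\theta}\big)$-pair in mode D. Since $\theta=\gamma/8\le\delta/8$, these factors are within the stated bounds. ∎

### Step 3: An exact side evaluates circuits

*Proof of Theorem 3.2.* Evaluating a layered NAND circuit with fan-in and fan-out at most two is P-complete. This follows by De Morgan's laws from the synchronous alternating monotone circuit value problem (Greenlaw, Hoover and Ruzzo 1995). Take such a circuit, with inputs in layer $0$ and output in layer $D$. Give each input an entering wire with no tail.

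Let $\rho=1/(3\alpha)$. Define the node–wire matrix $H$ by $H_{ve}=1$ if $e$ enters $v$, $H_{ve}=\rho$ if $e$ leaves $v$, and $H_{ve}=0$ otherwise. In parts 1 and 2 we allow a factor $1+\gamma$ on the accurate side, where $0\le\gamma<\rho^D/6$.

*Part 1.* Put $h_e=1+\rho$ on ordinary wires. Put $h_e=3/2$ on the wire of a true input and $h_e=1/2$ on that of a false input. Let $A$ contain $\alpha+1$ copies of each column $e$ of $H$, each with cost $h_e$, and let $b=\mathbf 1$. The copies of a wire carry total value at most $1$, because of the row of its head. Every $(\alpha_p,\alpha)$-pair has two properties.

- **(a)** $H^\top\phi\ge h$. Otherwise all copies of some wire have $\psi>0$, so they carry at least $(\alpha+1)/\alpha>1$.
- **(b)** If $\phi_v>0$, some wire $e$ entering $v$ has $(H^\top\phi)_e\le\alpha_ph_e$. Indeed, row $v$ has load at least $1/\alpha$, and the leaving wires contribute at most $2\rho<1/\alpha$. So some entering wire is used.

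Take $\alpha_p=1+\gamma$. For a node $v$ in layer $t$, let $p^*_v=1+\rho^t/2$ if $v$ is true, and $p^*_v=1-\rho^t/2$ if it is false. At a gate, $p^*_v=1+\rho-\rho\min_up^*_u$, where $u$ ranges over the predecessors of $v$.

We show by induction that $|\phi_v-p^*_v|\le3\gamma$. For inputs this follows directly from (a) and (b). At a gate, the number $f=1+\rho-\rho\min_u\phi_u$ is within $3\rho\gamma\le\gamma$ of $p^*_v$, so it is positive. Then (a) and (b) give $f\le\phi_v\le f+2\gamma$, which completes the induction. Hence the output is true exactly when its price exceeds $1$.

*Part 2.* Exchange the values $3/2$ and $1/2$ in $h$. Let $A$ contain four copies of each column of $H^\top$, with unit costs, and let $b=2h$. Consider an $(\alpha,1+\gamma)$-pair, and let $p_v$ be half the total value of the copies of $v$. Then $H^\top p\le h$, so $p_v\le3/2$.

We have $(H\phi)_v\ge1$ for each $v$. Otherwise all four copies have $\psi>0$, and so $2p_v\ge4/(1+\gamma)>3$.

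We also have $\phi_e\le\alpha$ for each ordinary wire $e=(u,v)$. If $p_v>0$, this follows from $(H\phi)_v\le\alpha$. If $p_v=0$, then $(H^\top p)_e\le1/2<h_e/(1+\gamma)$, so $\phi_e=0$.

The wires leaving $v$ thus contribute at most $2\rho\alpha<1$ to $(H\phi)_v$. So some entering wire has $\phi_e>0$, and on this wire $(H^\top p)_e\ge h_e-2\gamma$. At a gate it follows that $f-2\gamma\le p_v\le f$, where $f=1+\rho-\rho\max_up_u$. The same induction shows that $p_v$ is within $3\gamma$ of $1-\rho^t/2$ at true nodes, and of $1+\rho^t/2$ at false nodes. This determines the output.

In both parts, padding with polynomially many zero columns of unit cost makes $2^{-n^\mu}<\rho^D/6$.

*Part 3.* Use the LP of part 1, but delete the wires entering false inputs, and set $h_e=\rho^{2t}$ on wires entering layer $t$. Properties (a) and (b) still hold, with $\alpha_p=\alpha$. We claim that true nodes in layer $t$ have $\phi_v\ge\rho^{2t}$, and false nodes have $\phi_v=0$.

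For inputs this is immediate from (a) and (b). If a gate has a false predecessor, (a) gives $\phi_v\ge\rho^{2t}$. If all its predecessors are true, every entering wire has $(H^\top\phi)_e\ge\rho^{2t-1}>\alpha h_e$, and (b) gives $\phi_v=0$. ∎

### Step 4: Random costs leave few near-ties

We *prepare* an LP as follows. First fix at zero every variable with $\omega_j<\epsilon\,\omega_{\max}/n$. This loses at most $\epsilon\,\mathrm{OPT}$, since $c_jx_j\le\omega_j$ for feasible $x$ and $\omega_{\max}\le\mathrm{OPT}$. Then replace each remaining cost by $\tilde c_j=c_j(1+\epsilon\xi_j)$. The $\xi_j$ are independent and uniform on $\{1/Q,2/Q,\dots,1\}$, where $Q=2n^{\lceil3/\epsilon\rceil}$.

We run mode P with $\delta=\epsilon$ and $\gamma=\epsilon/(4nQ)$. In each use below $U\le4n/\epsilon$, so $\Lambda=O(\epsilon^{-1}\log N)$ and the solve is fast. Define the set of near-ties

$$Z(\phi)=\{j:|\phi^\top a_j-\tilde c_j|\le\gamma\tilde c_j\}.$$

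**Lemma 4.4.** *With probability at least $1-2/n^2$, for every $\phi$ and every $J\subseteq Z(\phi)$, the columns indexed by $J$ have rank at least $(1-\epsilon)|J|$.*

*Proof.* Fix a set $J$ of smaller rank. Among the vectors $a_j/c_j$ with $j\in J$, choose a basis of their span with maximum volume, indexed by $I$. By Cramer's rule, $a_j/c_j=\sum_{i\in I}\lambda_{ji}a_i/c_i$ with $|\lambda_{ji}|\le1$.

Suppose $J\subseteq Z(\phi)$ for some $\phi$. Then $\phi^\top a_j/c_j$ is within $2\gamma$ of $1+\epsilon\xi_j$ for all $j\in J$. Hence each $j\in J\setminus I$ satisfies

$$\Big|1+\epsilon\xi_j-\sum_{i\in I}\lambda_{ji}(1+\epsilon\xi_i)\Big|\le2n\gamma .$$

Given $(\xi_i)_{i\in I}$, this confines $\xi_j$ to an interval of length $1/Q$. That event has probability at most $2/Q\le n^{-3/\epsilon}$. Since $|J\setminus I|>\epsilon|J|$, all these events hold with probability at most $n^{-3|J|}$. Summing over nonempty $J$ gives at most $\sum_{q\ge1}n^{-2q}\le2/n^2$. ∎

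Let $(x,\phi,\psi)$ be a $(1+\gamma,1+\epsilon)$-pair for the costs $\tilde c$, and define $x(\phi)$ with these costs. If $x_j(\phi)=1$ then $\psi_j>0$, so $x_j\ge1/(1+\epsilon)$. If $x_j(\phi)=0$ and $j\notin Z(\phi)$, then $x_j=0$. On the variables of the LP being solved, we thus have

$$x(\phi)\le(1+\epsilon)x,\qquad x\le x(\phi)+\mathbf 1_{Z(\phi)} . \tag{5}$$

*Proof of Corollary 3.3.* Solve the prepared LP with capacities $b/(1+\epsilon)$, and return $\max\{x,x(\phi)\}$. By (5), this vector is feasible and its fractional variables lie in $Z(\phi)$, so Lemma 4.4 applies. The perturbation, the smaller capacities, $\alpha_p$ and $\alpha_d$ each lose a factor of at most $1+\epsilon$. The value is therefore at least $(1-\epsilon)(1+\epsilon)^{-4}\mathrm{OPT}\ge(1-5\epsilon)\mathrm{OPT}$. ∎

*Proof of Corollary 3.4.* Put $\eta=\epsilon/4$ and $K=\lceil\eta^{-1}\ln m\rceil+1$. Keep a set $R$ of active rows and a set $F$ of free variables, both initially full. Repeat the following until $R$ is empty.

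1. Apply Corollary 3.3, with accuracy $\epsilon/(5K)$, to the LP on $R$ and $F$. Use capacities $b$ the first time, and the current loads $\sum_{j\in F}a_{ij}x_j$ afterwards. Keep the original $n$ in the parameters.
2. Freeze the integral variables. Now $|F|\le|R|/(1-\eta)$. This inequality can be checked, so a call that fails it is redone.
3. Retire each row with $\sum_{j\in F}a_{ij}\le t/(1-\eta)^2$.

The free columns have total weight at most $t|F|$, so at most $(1-\eta)^2|F|\le(1-\eta)|R|$ rows stay active. There are thus at most $K$ iterations, and each keeps a $1-\epsilon/K$ fraction of the value. At the end, round up the remaining free variables. Each row is satisfied when it is retired, and its load later grows by at most $t/(1-\eta)^2\le(1+\epsilon)t$. ∎

*Proof of Corollary 3.5.* Given (5), the sampling argument is that of Agrawal, Wang and Ye (2014) and London et al. (2018). Fix costs satisfying Lemma 4.4, so that $|Z(\phi)|\le2m\le\epsilon\epsilon_sB$. Let $W_i=\sum_ja_{ij}x_j(\phi)$, and let $\widehat W_i$ be the same sum over the sample. The pair conditions and (5) give

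$$\widehat W_i\le(1-\epsilon)\epsilon_sb_i,\qquad \phi_i>0\Rightarrow\widehat W_i\ge\frac{1-\epsilon}{(1+\epsilon)^2}\epsilon_sb_i-2m\ge(1-4\epsilon)\epsilon_sb_i .$$

Now fix a row and one possible output of rule (2). Chernoff bounds hold for sampling without replacement (Hoeffding 1963). If $W_i>b_i$, the event $\widehat W_i\le(1-\epsilon)\epsilon_sb_i$ has probability at most $e^{-\epsilon^2\epsilon_sB/2}\le n^{-3(m+2)}$. If $W_i<(1-5\epsilon)b_i$, the same bound holds for the event $\widehat W_i\ge(1-4\epsilon)\epsilon_sb_i$.

The rules (2) form a class of VC dimension at most $m$, so they have at most $(n+1)^m$ outputs. By a union bound, with probability at least $1-n^{-6}$ the vector $x(\phi)$ is feasible, and $W_i\ge(1-5\epsilon)b_i$ whenever $\phi_i>0$. In that case

$$\tilde c^\top x(\phi)=\sum_j(\tilde c_j-\phi^\top a_j)_++\phi^\top W\ge(1-5\epsilon)\Big[\sum_j(\tilde c_j-\phi^\top a_j)_++\phi^\top b\Big].$$

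The bracket is the value of a feasible dual solution of the prepared LP, so it is at least $(1-\epsilon)\mathrm{OPT}$. Returning to the costs $c$ loses a further factor $1+\epsilon$, which leaves at least $(1-7\epsilon)\mathrm{OPT}$. The total failure probability is at most $2/n^2+n^{-6}\le1/n$. ∎

## References

- Agrawal, S.; Wang, Z.; Ye, Y. 2014. A dynamic near-optimal algorithm for online linear programming. *Oper. Res.* 62.
- Allen-Zhu, Z. 2018. How to make the gradients small stochastically. *NeurIPS*.
- Allen-Zhu, Z.; Orecchia, L. 2015. Using optimization to break the epsilon barrier. *SODA*.
- Applegate, D.; Hinder, O.; Lu, H.; Lubin, M. 2023. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* 201.
- Barak, B.; Hardt, M.; Kale, S. 2009. The uniform hardcore lemma via approximate Bregman projections. *SODA*.
- Beck, J.; Fiala, T. 1981. "Integer-making" theorems. *Discrete Appl. Math.* 3.
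- Bertsekas, D. 1988. The auction algorithm. *Ann. Oper. Res.* 14.
- Cole, R.; Hertrich, C.; Tao, Y.; Végh, L. 2024. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.
- Dantzig, G.; Ford, L.; Fulkerson, D. 1956. A primal-dual algorithm for linear programs. In *Linear Inequalities and Related Systems*.
- Diakonikolas, J.; Kornowski, G. 2026. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.
- Goldberg, A.; Tarjan, R. 1990. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.* 15.
- Greenlaw, R.; Hoover, H.; Ruzzo, W. 1995. *Limits to Parallel Computation*. Oxford University Press.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- Karp, R.; Leighton, F.; Rivest, R.; Thompson, C.; Vazirani, U.; Vazirani, V. 1987. Global wire routing in two-dimensional arrays. *Algorithmica* 2.
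- Khuller, S.; Vishkin, U.; Young, N. 1994. A primal-dual parallel approximation technique applied to weighted set and vertex covers. *J. Algorithms* 17.
- Kyng, R.; Wang, D.; Zhang, P. 2020. Packing LPs are hard to solve accurately, assuming linear equations are hard. *SODA*.
- London, P.; Vardi, S.; Wierman, A.; Yi, H. 2018. A parallelizable acceleration framework for packing linear programs. *AAAI*. arXiv:1711.06656.
- Luby, M.; Nisan, N. 1993. A parallel approximation algorithm for positive linear programming. *STOC*.
- Lueker, G.; Megiddo, N.; Ramachandran, V. 1990. Linear programming with two variables per inequality in poly-log time. *SIAM J. Comput.* 19.
- Mahoney, M.; Rao, S.; Wang, D.; Zhang, P. 2016. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. *ICALP*.
- Trevisan, L.; Xhafa, F. 1998. The parallel complexity of positive linear programming. *Parallel Process. Lett.* 8.
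- Young, N. 2001. Sequential and parallel algorithms for mixed packing and covering. *FOCS*. arXiv:cs/0205039.
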